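# Three-Way Arrays: A Converse to the Frobenius–Kruskal Inequality, with Application to Arithmetic Complexity

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

For a real three-way array $X$, let $\dim_1(X)$ be the dimension of the span of its 1-slabs. Kruskal extended a matrix inequality of Frobenius to
$$\operatorname{rank}(X)\ge \dim_1(UX)+\operatorname{rank}(XW)-\dim_1(UXW),$$
at the price of replacing two of the four ranks by $\dim_1$. We ask whether this price must be paid, and whether any inequality has been missed.

We prove that the ranks of leading subarrays can approximate, up to scale, any nonnegative nondecreasing function on a three-dimensional grid. Hence they obey no linear inequality beyond the trivial ones. For the eight arrays formed from $X$ and one matrix on each side, every linear inequality among rank and $\dim_1$ follows from Kruskal's, Frobenius's, and the trivial ones. For unions of groups of slabs, any monotone function with values in $[1,2]$ can be approximated up to scale, and with three groups so can any nonnegative monotone subadditive function. Finally, Kruskal's inequality can be strengthened once $\dim_2$ is also admitted.

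## I. INTRODUCTION

All arrays in this paper are real, and we use the terminology of Kruskal [7]. Fixing the $\nu$th index of an array $X$ gives a matrix, called a $\nu$-slab, and these matrices span a space of dimension $\dim_\nu(X)$. The rank of $X$ is the least number of triads $a_ib_jc_k$ that add up to $X$. Equivalently, for any one $\nu$, it is the least number of dyads (matrices of rank 1) whose span contains all the $\nu$-slabs.

A matrix can act on any index. We write $UX$ for the action on the first and $XW$ for the action on the third. Theorem 1 of [7], which extends a result of Brockett and Dobkin [2], says that
$$\operatorname{rank}(X)\ge \dim_1(UX)+\operatorname{rank}(Y)-\dim_1(UY) \tag{1}$$
whenever $Y$ comes from $X$ by letting matrices $V$ and $W$ act on the second and third indices. When $X$ is a matrix this is the inequality of Frobenius [4].

For matrices, that inequality is the whole story. Any table of integers that obeys it, with rank 0 for empty submatrices, is the table of ranks of the leading blocks of a partial permutation matrix (compare [5]). We ask for the corresponding statement about arrays.

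It is easy to see that $\dim_1$ cannot simply be changed to rank in (1). If $X$ is the $N$-by-$N$-by-$N$ diagonal array and $U,W$ are rows of ones, then $X,UX,XW,UXW$ have ranks $N,N,N,1$. This example leaves room for inequalities with other coefficients or more terms. We show (see Theorem 1a) that for nested subarrays there are none, apart from the fact that a larger array has at least as large a rank.

With $\dim_1$ admitted, we prove a converse to (1). For example (see Theorem 1b), let each of $U,V,W$ be either applied to $X$ or omitted, and record rank and $\dim_1$ of the eight resulting arrays. Up to scale and an arbitrarily small error, these sixteen numbers can be any numbers permitted by (1), by the matrix inequality of Frobenius, and by the trivial bounds. The converse does not extend to $\dim_1$ and $\dim_2$ together, and Theorem 3 gives an inequality that is then missing.

Theorems 1a–d rest on the Staircase Lemma. It converts a matrix with blank entries in a triangular pattern into an array whose subarrays have ranks nearly proportional to the least ranks obtainable by filling in the blanks. Its upper bound uses the idea of Pan's trilinear aggregation [10]. Its lower bound counts parameters, as in Strassen [13], and does so once for each of a sequence of widely separated scales.

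Later work on [7] has dealt mainly with uniqueness and with bounds derived from a given decomposition; see Lovitz and Petrov [9]. We know of no earlier converse to (1). The nearest results concern one particular relation, additivity over direct sums. Schönhage [11] disproved it for border rank and Shitov [12] for rank. Li [8] recently proved it for a general pair of complex cubical arrays, also by combining parameter counts with elimination of triads.

### Application to Arithmetic Complexity

Regard the 1-slabs of $X$ as bilinear forms. Then $\operatorname{rank}(X)$ is the number of multiplications a bilinear algorithm needs to compute them all. If the forms are divided into groups, the cost of a collection of groups is a monotone and subadditive set function. Drucker [3] asked which set functions arise as joint costs in a given model of computation. For decision trees he showed that, approximately and up to scale, these two properties are the only constraints.

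We prove the same for bilinear algorithms with three groups. For any number of groups we prove it for functions whose values on nonempty sets lie within a factor 2 of one another (see Theorem 2 and its corollary).

For example, for every $g$ there are $g$ groups of forms such that each nonempty proper subcollection costs $(1+o(1))N$ multiplications, while the whole collection costs $(2+o(1))N$. Thus Han's inequality
$$(g-1)f(\text{all})\le\sum_a f(\text{all but }a),$$
which holds for the ranks of groups of rows of a matrix, fails for arrays by a factor approaching 2.

## II. THE RANKS OF LEADING SUBARRAYS: THEOREMS 1a–d

We call a finite list of numbers *attainable*, as a specified list of ranks and dimensions, if there is a sequence of arrays and a sequence of numbers $N\to\infty$ such that these ranks and dimensions, divided by $N$, converge to the list. Positive multiples and limits of attainable lists are attainable.

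Throughout this section the three index sets of $X$ are divided into $l$, $m$, and $n$ consecutive groups. We call $i\le l$ a *level*, and a pair $p=(j,k)$ with $j\le m$, $k\le n$ a *position*. Positions are ordered coordinatewise. Let $X_i(p)$ be the subarray formed by the first $i$, $j$, and $k$ groups, and put
$$r_i(p)=\operatorname{rank}X_i(p),\qquad d_i(p)=\dim_1X_i(p),\qquad d_0=0 .$$
The effect of a matrix on rank and $\dim_1$ depends only on its row space. After a change of bases, this notation therefore covers any three chains of matrices with increasing row spaces.

Call a function of position *monotone* if it is nonnegative and nondecreasing. The following conditions always hold.

**(a)** $r_1\le r_2\le\dots\le r_l$.

**(b)** Each $d_i-d_{i-1}$ is monotone.

**(c)** Each $r_i-d_i$ is monotone.

Condition (a) is trivial. Condition (b) is the inequality of Frobenius for the matrix whose rows are the 1-slabs. Condition (c) is $\dim_1\le\operatorname{rank}$ together with (1) for $U$ the identity. The general form of (1) is a sum of instances of (b) and (c).

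By a *system* $(r,d)$ we mean any real functions $r_i,d_i$ that satisfy (a)–(c).

**THEOREM 1a.** *For all $l,m,n$, every nonnegative function $r_i(j,k)$ that is nondecreasing in each of $i,j,k$ is attainable as the table of ranks of leading subarrays.*

**THEOREM 1b.** *If $l=2$, then for all $m$ and $n$ every system is attainable.*

The case $l=m=n=2$ is the setting of (1). A linear inequality among its sixteen numbers that holds for all arrays holds also for all attainable lists. By Farkas's lemma it is therefore a nonnegative combination of (a)–(c). In the same way, Theorem 1a shows that the only linear inequalities among the ranks alone are the trivial ones. Allowing an additive constant gains nothing, since $N\to\infty$.

If the second index is left alone, both remaining chains may be as long as we please.

**THEOREM 1c.** *If $m=1$, then for all $l$ and $n$ every system is attainable.*

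All three follow from a more general statement. Call a system *simple* if it has integer values and there is a level $s$ such that $d_i=0$ for $i<s$ and $(r_i,d_i)=(r_s,d_s)$ for $i>s$.

**THEOREM 1d.** *Every finite sum of simple systems is attainable.*

We do not know whether every system is attainable when $l\ge3$ and $m,n\ge2$.

Some error term is unavoidable in these theorems. Theorem 1a permits $X,UX,XW,UXW$ to have ranks nearly proportional to $1,1,1,0$. Exact proportionality is impossible, because by (1) the conditions $UXW=0$ and $\operatorname{rank}(X)=\operatorname{rank}(XW)$ force $UX=0$.

To prove the theorems we introduce *staircases*. A staircase $M$ is a real matrix with columns numbered $1,\dots,c$, in which some entries are left blank. Each column carries a position. Each row carries a level and a *start* $\sigma\in\{0,\dots,c\}$, and its blanks are exactly its entries in the columns numbered less than $\sigma$. Rows with start 0 are called *heavy*. (A row with start 1 also has no blanks, but is not heavy.) Completions of such triangular patterns were studied by Woerdeman [14].

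Let $M_i(p)$ consist of the rows of level $\le i$ and the columns of position $\le p$. We say that $M$ *represents* $(r,d)$ if the following hold for all $i$ and $p$.

**(S1)** The blanks of $M_i(p)$ can be filled so that its rank is at most $r_i(p)$.

**(S2)** Up to order, $M_i(p)$ has a square submatrix of order $r_i(p)$ with 1's on the diagonal and only zeros and blanks elsewhere.

**(S3)** The heavy rows of $M_i(p)$ have rank $d_i(p)$.

As an illustration take $l=n=2$, $m=1$, and
$$M=\begin{pmatrix}1&1\\ \ast&1\end{pmatrix},$$
where $\ast$ is a blank. Give the columns the positions $(1,1)$ and $(1,2)$. Give the first row level 2 and start 1, and the second row level 1 and start 2. This staircase represents the table $1,1,1,0$ just mentioned, with $d=0$.

The following lemma is proved in Sec. V.

**STAIRCASE LEMMA.** *A system represented by a staircase is attainable.*

In each of Theorems 1a–c the lists in question form a rational polyhedral cone. Its rational points are dense, so we may assume that all values are integers.

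*Proof that Theorem 1d ⇒ Theorem 1a.* The system $(r,0)$ is simple. ∎

*Proof that Theorem 1d ⇒ Theorem 1b.* The system whose four functions all equal $d_1$ is simple, with $s=1$. The remainder $(r_i-d_1,\ d_i-d_1)$ satisfies (a)–(c) and is simple, with $s=2$. ∎

*Proof that Theorem 1d ⇒ Theorem 1c.* The positions now form a chain. A monotone integer function on a chain is uniquely a sum of *steps*, that is, indicators of nonempty final segments. The steps of $f+g$ are those of $f$ together with those of $g$. If $f\le g$, the $t$th largest step of $g$ dominates the $t$th largest step of $f$.

Put $e_i=r_i-d_i$ and $v_i=d_i-d_{i-1}$. These are monotone, and (a) says that $e_i\le e_{i+1}+v_{i+1}$. Hence we can match the steps of $e_i$ to distinct steps of $e_{i+1}$ or $v_{i+1}$ that dominate them. These matchings divide all the steps into disjoint strands. Each strand has one step at each of several consecutive levels, and it ends at some level $s$, either in a step of $v_s$ or, with $s=l$, in a step of $e_l$.

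To a strand we attach a system. Its $r_i$ is 0 before the strand begins, is the strand's step at level $i$ while the strand lasts, and is constant afterwards. Its $d_i$ equals its $r_i$ if $i\ge s$ and the strand ends in $v_s$, and is 0 otherwise. Each such system is simple. Their $d_i$ add up to $v_1+\dots+v_i=d_i$, and their $r_i$ add up to $e_i+d_i=r_i$. ∎

*Proof of Theorem 1d.* A sum of two representable systems is representable. To see this, place the two staircases block-diagonally. Extend the rows of the first, and the heavy rows of the second, by zeros. Extend the other rows of the second to the left by blanks, shifting their starts accordingly. Conditions (S1)–(S3) then add. By the Staircase Lemma, it remains to represent one simple system. We use rows of level at most $s$, so only the levels $i\le s$ need checking.

Put $v=d_s$ and $w=r_s-d_s$, and let $\bar v$ and $\bar w$ be their maximum values. Let $z_1,\dots,z_{\bar v+\bar w}$ be the rows of a square matrix all of whose minors are nonzero, regarded as vectors in $\mathbb R^{\bar v}\oplus\mathbb R^{\bar w}$. Let $C(p)$ consist of the first $v(p)$ coordinates of the first summand and the first $w(p)$ coordinates of the second. Then $C(p)$ increases with $p$ and has $r_s(p)$ elements.

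For $t\le r_s(p)$, the vectors $z_1,\dots,z_t$ remain independent when restricted to $C(p)$. So there is a linear functional $\varphi_{t,p}$, depending only on the coordinates in $C(p)$, with
$$\varphi_{t,p}(z_t)=1,\qquad \varphi_{t,p}(z_{t'})=0\quad\text{for }t'<t .$$

The staircase has two kinds of columns. Each has position $p$ and is associated with a functional.

- For $k\le v(p)$ there is a column $(k,p)$, associated with the $k$th coordinate of $\mathbb R^{\bar v}$.
- For $i\le s$ and $t\le r_i(p)$ there is a column $(t,i,p)$, associated with $\varphi_{t,p}$.

The first kind come first. The second kind follow in order of increasing $t$ and, for equal $t$, in order of *decreasing* $i$. There are also two kinds of rows.

- For $k\le\bar v$ there is a heavy row of level $s$. Its entries are the values of the functionals at the $k$th unit vector of $\mathbb R^{\bar v}$.
- For each $(t,i)$ that occurs in a column label there is a row of level $i$, which starts at the first column of the form $(t,i,p)$. Its nonblank entries are the values of the functionals at $z_t$. Thus they are 1 in the columns $(t,i',p)$ with $i'\le i$, and 0 in the columns $(t',i',p)$ with $t'>t$.

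Fix $i\le s$ and $p$. The rows $(t,i)$ and columns $(t,i,p)$ with $t\le r_i(p)$ give (S2).

For $i<s$ there are no heavy rows in $M_i(p)$. For $i=s$, the heavy rows with $k>v(p)$ vanish in $M_s(p)$, and the others contain an identity matrix in the columns $(k,p)$. This gives (S3).

To prove (S1) for $i=s$, fill the blanks of each row $(t,i')$ with the values of the functionals at $z_t$. Every functional occurring in $M_s(p)$ depends only on $C(p)$, so the rank is at most $r_s(p)$.

For $i<s$ we fill the blanks differently. Suppose that a row $(t,i')$ of $M_i(p)$ has a nonblank entry 1. This entry lies in a column $(t,i'',p')$ with $i''\le i'\le i$ and $p'\le p$, so that
$$t\le r_{i''}(p')\le r_i(p).$$
Hence the rows with $t>r_i(p)$ can be completed to zero. Complete each remaining row $(t,i')$ to the indicator of the columns of the second kind with first label $t$. At most $r_i(p)$ distinct nonzero rows result. ∎

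## III. THE RANKS OF GROUPS OF SLABS: THEOREM 2

We now drop the assumption that the matrices acting on an index are nested. Let the 1-slabs of $X$ be divided into $g$ groups of equal size $I$. For a matrix $U$ with $g$ columns, in this section $UX$ means that the Kronecker product of $U$ with the $I$-by-$I$ identity acts on the first index. If $U$ consists of rows of an identity matrix, then $UX$ is a union of groups.

**THEOREM 2.** *Let $U_1,\dots,U_h$ be nonzero matrices with $g$ columns and with row spaces $F_1,\dots,F_h$. Let $f_1,\dots,f_h$ be numbers in $[1,2]$ such that $F_a\subset F_b$ implies $f_a\le f_b$. Then $(f_a)$ is attainable as $(\operatorname{rank}(U_aX))$.*

The interval cannot be enlarged, since the rank of two groups together is at most the sum of their ranks.

**COROLLARY.** *A function $f$ on the subsets of $\{1,2,3\}$, with $f(\emptyset)=0$, is attainable as the ranks of the unions of three groups of slabs if and only if it is nondecreasing and subadditive.*

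We do not know whether the corollary holds for four or more groups.

The proof of Theorem 2 uses one outside result besides (1). Brockett and Dobkin [1] showed that, for fixed $s$, an $n$-by-$s$ matrix can be multiplied by an $s$-by-$n$ matrix with $R=n^2+o(n^2)$ multiplications. That is, there are linear forms $\alpha_r,\beta_r,\gamma_r$ such that
$$\sum_{i,j=1}^n\langle u_i,v_j\rangle\, w_{ij}=\sum_{r=1}^R\alpha_r(u)\,\beta_r(v)\,\gamma_r(w) \tag{2}$$
for all $u_i,v_j\in\mathbb R^s$. We use this identity to let one array absorb another at no cost. Which matrices $U_a$ expose the absorbed array is decided by a linear secret-sharing scheme, in the manner of [6].

*Proof of Theorem 2.* By rounding down, we may assume that $f_a=1+t_a/T$ with integers $0\le t_a\le T$. We shall attain the list $(T+t_a)$. Suppose first that $T=1$, and call $a$ *marked* if $t_a=1$.

For each marked $a$, choose a nonzero $\xi_a\in F_a$ that lies in no $F_b$ with $F_a\not\subset F_b$. Let $E$ be the direct sum of $h+1$ copies of $\mathbb R^g$, numbered $0,\dots,h$. Let $E_b\subset E$ be the sum of the corresponding copies of $F_b$, and let $\bar\xi_a$ be $\xi_a$ placed in copy $a$.

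Choose a linear map $\pi:E\to\mathbb R^s$ whose kernel is the span of the $\bar\xi_a$, and a functional $\varphi$ on $E$ with $\varphi(\bar\xi_a)=1$ for all marked $a$. Because of copy 0, we have $\pi E_b\ne0$ for every $b$.

If $b$ is unmarked, then $F_b$ contains no $\xi_a$. Otherwise $F_a\subset F_b$, and $b$ would be marked. Hence $\pi$ is injective on $E_b$, and there is a vector $\lambda_b$ with $\varphi=\langle\pi(\cdot),\lambda_b\rangle$ on $E_b$.

We define $X$ as a trilinear form. Its first argument is $z=(z_1,\dots,z_n)\in E^n$, its second is $(y,v)\in\mathbb R^R\oplus\mathbb R^n$, and its third is an $n$-by-$n$ matrix $w$:
$$X=\sum_{r=1}^R\alpha_r(\pi z)\,y_r\,\gamma_r(w)+\sum_{i,j}\varphi(z_i)\,v_j\,w_{ij}.$$
The $g$ groups correspond to the coordinates of $\mathbb R^g$, so passing to $U_bX$ amounts to restricting each $z_i$ to $E_b$.

Clearly $\operatorname{rank}(U_bX)\le R+n^2$. If $b$ is unmarked, we apply (2) to the vectors $\pi z_i$ and $v_j\lambda_b$. This shows that on $E_b^n$
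$$X=\sum_{r=1}^R\alpha_r(\pi z)\,\bigl(y_r+\beta_r(v_1\lambda_b,\dots,v_n\lambda_b)\bigr)\,\gamma_r(w),$$
so that $\operatorname{rank}(U_bX)\le R$.

For the lower bound, let $O=\sum u_iv_jw_{ij}$ with scalar $u_i$ and $v_j$. Then $\dim_3(O)=\operatorname{rank}(O)=n^2$. The 2-slabs of $U_bX$ that belong to $y$ are the dyads $\alpha_r(\pi z)\gamma_r(w)$ on $E_b^n$. We claim that they span at least $n^2$ dimensions.

Choose $\zeta\in E_b$ and $\lambda\in\mathbb R^s$ with $\langle\pi\zeta,\lambda\rangle=1$, and apply (2) to the vectors $u_i\pi\zeta$ and $v_j\lambda$. This shows that the 2-slabs of $O$ lie in the span of our dyads, restricted to $z_i=u_i\zeta$. A basis chosen from among these dyads must have at least $\operatorname{rank}(O)$ members, which proves the claim.

Now form $Y$ from $U_bX$ by putting $z_i=u_i\bar\xi_b$ if $b$ is marked, and $z=0$ if not. The slabs belonging to $y$ vanish in $Y$, and $\dim_3(Y)=t_bn^2$. Apply (1) with the first two indices interchanged, using the matrix that selects the slabs belonging to $y$. We obtain
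$$\operatorname{rank}(U_bX)\ge n^2+\dim_3(Y)=(1+t_b)n^2 .$$

For general $T$, take the direct sum of $T$ such arrays, where in the $\tau$th we mark the indices with $t_a\ge\tau$. The upper bounds add. So do the two dimensions used in the lower bound. Hence $\operatorname{rank}(U_bX)=(T+t_b+o(1))n^2$. ∎

*Proof of the Corollary.* Necessity is clear. For $Q\subset\{1,2,3\}$, let $\chi_Q(S)$ be 1 if $S$ meets $Q$ and 0 otherwise.

Adding a nonnegative multiple of $\chi_Q$ preserves attainability. Indeed, take a diagonal array on new rows and columns, and adjoin a copy of its slabs to each group in $Q$, padding the other groups with zero slabs. By (1), this raises the rank of every union that meets $Q$ by exactly the order of the diagonal array.

Write $f_1,f_{12},\dots$ for the values of $f$. Let $\{i,j,k\}=\{1,2,3\}$, and put $c=f_{123}-f_i-f_j$. For $S\subset\{i,j\}$, subadditivity gives
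$$f(S\cup\{k\})-f(S)\ge f_{123}-f(\{i,j\}\setminus S)-f(S)\ge c .$$
Thus if $c>0$, the function $f-c\chi_{\{k\}}$ is still nondecreasing. It is still subadditive on disjoint sets, and hence on all sets. The subtraction reduces $c$ to 0 and leaves the two analogous quantities unchanged. We may therefore assume that $f_{123}\le f_i+f_j$ for every pair.

Number the groups so that $f_1\le f_2\le f_3$. Then $f-(f_2-f_1)\chi_{\{2,3\}}$ is nondecreasing, and its values on nonempty sets lie in $[f_1,2f_1]$. It is either zero or attainable by Theorem 2. ∎

## IV. A FURTHER LOWER BOUND: THEOREM 3

By Theorem 1b, any linear improvement of (1) must involve something besides rank and $\dim_1$. Here is one that involves $\dim_2$. Its proof uses the standard substitution argument, as in Sec. II of [7].

**THEOREM 3.** *For any array $X$ and matrices $U$ and $W$, put*
$$\kappa=\dim_2(X)-\dim_2(UX)-\dim_2(XW)+\dim_2(UXW).$$
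*Then*
$$\operatorname{rank}(X)\ge\dim_1(UX)+\operatorname{rank}(XW)-\dim_1(UXW)+\max(\kappa,0).$$

This is not a linear consequence of (a)–(c), even when these are written in all three directions. To see this, assign to $X$, $UX$, $XW$, $UXW$ the following values of $(\operatorname{rank},\dim_1,\dim_2,\dim_3)$:
$$(2,1,1,0),\qquad(1,1,0,0),\qquad(1,0,0,0),\qquad(0,0,0,0).$$
They satisfy all those conditions, but Theorem 3 would require $2\ge3$.

*Proof of Theorem 3.* By (1) we may assume that $\kappa>0$. Let $L$ be the span of the 2-slabs of $X$. Inside $L$, the subspaces killed by $U$ and by $W$ have codimensions $\dim_2(UX)$ and $\dim_2(XW)$. Both lie in the subspace killed by applying $U$ and $W$ together, which has codimension $\dim_2(UXW)$. Hence their intersection $K$ has dimension at least $\kappa$.

Take $R=\operatorname{rank}(X)$ dyads whose span contains $L$. Some $R-\dim K$ of them span a complement to $K$ in that span. Subtract from each 2-slab of $X$ the element of $K$ that moves it into this complement. The resulting array $\tilde X$ has rank at most $R-\kappa$, and it satisfies $U\tilde X=UX$ and $\tilde XW=XW$. Now apply (1) to $\tilde X$. ∎

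## V. THE STAIRCASE LEMMA

Let $M$ be a staircase that represents $(r,d)$. We may assume that it has $c\ge1$ columns. For each integer $q\ge2$ we construct an array $X$, and then we let $q\to\infty$ with $M$ fixed.

Put $a_j=q^{2j}$ for $1\le j\le c$, and $a_0=a_c$. Let
$$\Omega=\prod_{j=0}^c\{1,\dots,a_j\},\qquad N=\operatorname{card}(\Omega).$$
For $x\in\mathbb R^\Omega$ and $1\le j\le c$, let $x^{(j)}$ be $x$ arranged as an $a_j$-by-$(N/a_j)$ matrix. Its rows are indexed by the coordinate $\omega_j$, and its columns by all the other coordinates.

For $\mu\in\mathbb R^c$, let $\mu*x$ be the block-diagonal matrix with blocks $\mu_1x^{(1)},\dots,\mu_cx^{(c)}$. The map $\mu\otimes x\mapsto\mu*x$ identifies $\mathbb R^c\otimes\mathbb R^\Omega$ with the space of all block-diagonal matrices of this shape. We write $e_j$ for the unit vectors of $\mathbb R^c$.

Choose $x_1,\dots,x_{N/q}\in\mathbb R^\Omega$ so that all their entries together are algebraically independent over $\mathbb Q$. For $1\le j\le c$, let $G_j$ be the span of the first $b_j=qN/a_j$ of them, and put $G_0=\mathbb R^\Omega$. Then $G_0\supset G_1\supset\dots\supset G_c$.

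The construction depends on two propositions. The first says that one set of about $N$ dyads can serve all the blocks at once. The second says that it cannot do so when the blocks occur in separate slabs.

**PROPOSITION 1.**

*(i) For fixed $\mu$, all the matrices $\mu*x$ lie in the span of at most $N+c^2N/q^2$ dyads.*

*(ii) If $1\le j<\sigma\le c$, the matrices $e_j*x$ with $x\in G_\sigma$ lie in the span of at most $N/q$ dyads.*

*Proof.* For $\omega\in\Omega$, let $y_\omega$ have the entry $\mu_j$ in row $\omega_j$ of the $j$th row block, for each $j$. Let $z_\omega$ have the entry 1 in the column that $\omega$ determines in the $k$th column block, for each $k$. All other entries are zero.

The diagonal blocks of the dyad $y_\omega z_\omega'$ make up $\mu*1_\omega$, where $1_\omega$ is the unit vector at $\omega$. For $j\ne k$, its $(j,k)$ block is a multiple of a matrix unit that does not depend on $\omega_k$. So at most $N/a_k\le N/q^2$ matrix units occur in that block as $\omega$ varies. These matrix units, together with the $N$ dyads $y_\omega z_\omega'$, prove (i).

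For (ii), split the matrices $e_j*x_1,\dots,e_j*x_{b_\sigma}$ into single rows. This gives $b_\sigma a_j=qNa_j/a_\sigma\le N/q$ dyads. ∎

**PROPOSITION 2.** *Let $J\subset\{1,\dots,c\}$. If the span of $R$ dyads contains $e_j*G_j$ for every $j\in J$, then*
$$R\ge\operatorname{card}(J)\,(N-4R/q).$$

*Proof.* Let $L_j$ be the span of the $R$ dyads after the row and column blocks numbered less than $j$ have been deleted, and let $L_{c+1}=0$. Put
$$H_j=\{x\in\mathbb R^\Omega: e_j*x\in L_j\}.$$
Deleting the $j$th row and column blocks maps $L_j$ onto $L_{j+1}$ and kills $e_j*H_j$. Hence $\dim L_j\ge\dim L_{j+1}+\dim H_j$, and therefore
$$R\ge\sum_j\dim H_j .$$

Fix $j\in J$. The matrices in $L_j$ have at most $2N/a_j$ columns. They have at most $2a_c$ rows, and $a_c\le N/a_j$ because $N\ge a_0a_j$. So the factors of the $R$ truncated dyads have at most $4RN/a_j$ entries altogether. Let $\mathbb F$ be the field that these entries generate.

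The space $H_j$ is defined by linear equations over $\mathbb F$, so it has a basis with entries in $\mathbb F$. By hypothesis it contains $x_1,\dots,x_{b_j}$. Their $b_jN$ algebraically independent entries therefore lie in a field generated over $\mathbb F$ by $b_j\dim H_j$ coefficients. Comparing transcendence degrees gives
$$b_jN\le 4RN/a_j+b_j\dim H_j .$$
Since $a_jb_j=qN$, this says that $\dim H_j\ge N-4R/q$. ∎

*Proof of the Staircase Lemma.* Read the blanks of $M$ as zeros. For each row $\mu$ of $M$, with start $\sigma$, give $X$ the 1-slabs $\mu*x$, where $x$ runs through a basis of $G_\sigma$. Put these slabs in the group named by the level of $\mu$. Put the $j$th row block and the $j$th column block in the groups named by the two coordinates of the position of column $j$.

Fix $i$ and $p$. The slabs are block-diagonal, so the $j$th block appears in $X_i(p)$ exactly when column $j$ has position $\le p$. Apart from zero rows and columns, $X_i(p)$ is thus the array built by the same rule from $M_i(p)$, with the missing columns filled by zeros.

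By (S3), the slabs that come from heavy rows span exactly $Nd_i(p)$ dimensions. Each other row contributes at most $N/q$ slabs. Hence
$$\dim_1X_i(p)/N\to d_i(p).$$

For the upper bound on rank, fill the blanks as in (S1), and let $\bar\mu$ be the completion of the row $\mu$. Each slab can be written as
$$\mu*x=\bar\mu*x-(\bar\mu-\mu)*x .$$
We cover the first terms by applying Proposition 1(i) to a basis of the completed row space. In a second term we have $x\in G_\sigma$, while $\bar\mu-\mu$ is supported in the columns $j<\sigma$. So Proposition 1(ii) covers all the second terms with at most $c^2N/q$ dyads. Thus
$$\operatorname{rank}X_i(p)\le r_i(p)\,(N+c^2N/q^2)+c^2N/q .$$

For the lower bound, let $J$ be the set of columns of the submatrix in (S2). In every slab, replace by zero the rows and columns that lie outside the blocks numbered by $J$. This cannot increase the rank.

For $j\in J$, the row of the submatrix with its diagonal 1 in column $j$ now yields all of $e_j*G_\sigma$, where $\sigma$ is the start of that row. Since this entry is not blank, we have $\sigma\le j$, and so $G_\sigma\supset G_j$. Proposition 2 therefore gives
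$$\operatorname{rank}X_i(p)\ge\frac{r_i(p)\,N}{1+4r_i(p)/q}.$$
The two bounds show that $\operatorname{rank}X_i(p)/N\to r_i(p)$. ∎
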